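# A SHORT PROOF OF CONVERGENCE FOR GEOFFRION'S CONCAVE PROGRAMMING PROCEDURE

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

We give an elementary proof that the procedure of Geoffrion [6] solves the problem

(P)  Maximize $f(x)$ subject to $g_i(x)\equiv a_ix+b_i\ge 0$, $i\in M=\{1,\dots,m\}$,

or else finds an infeasible subset of its constraints. The standing hypotheses are those of [6]: $f$ is differentiable and strictly concave on $\mathbb R^n$, and attains its maximum there. The constraints may be degenerate or infeasible.

The proof in [6] uses three lemmas and seven propositions. It relies on the necessity of the Kuhn–Tucker conditions, linear programming duality, and the existence of basic nonnegative solutions. Its two hardest cases, dependent binding constraints and infeasibility, are handled by separate constructions which average multipliers over a whole family of minimal sets.

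The present proof needs none of these theorems or constructions. One convergence argument covers all cases, and its main tool is that a segment joining opposite sides of a hyperplane meets the hyperplane. We recover Geoffrion's bound on the number of generations of trials for infeasible problems, and his exact count for feasible problems with independent binding constraints. We also find that $m$ generations always suffice.

Section 2 recalls the procedure and states the theorem. Section 3 explains the idea, Section 4 describes earlier work, and Section 5 treats the variants of the procedure. The complete proof is in the Appendix.

Some terminology is needed first. A point $x$ *satisfies* $S\subseteq M$ if $g_i(x)\ge0$ for all $i\in S$, and $S$ is *infeasible* if no point satisfies it. The set $S$ is *independent* if its vectors $a_i$ are linearly independent; the equations $g_i(x)=0$, $i\in S$, are then automatically consistent. The *distance* between $S$ and $T$ is the size $|S\,\Delta\,T|$ of their symmetric difference. We write $u\cdot g(x)$ for $\sum_i u_ig_i(x)$. "Minimal" refers to inclusion.

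## 2. THE PROCEDURE AND ITS CONVERGENCE

### 2.1 Trial Sets and Alarms

With $S\subseteq M$ are associated the equations

$$
(=S)\qquad \nabla f(x)+\sum_{i\in S}u_ia_i=0,\qquad g_i(x)=0\ \ (i\in S),\qquad u_i=0\ \ (i\notin S).
$$

The set $S$ is *valid* if some solution has $g(x)\ge0$ and $u\ge0$. The procedure works with *trial sets* of two kinds.

* **An independent set $S$.** Here $(=S)$ has a unique solution $(x^S,u^S)$. An index $i$ is a *feasibility alarm* if $g_i(x^S)<0$, and an *optimality alarm* if $u_i^S<0$.

* **A dependent set $S=R\cup j$, where $R$ is independent and $j$ is a feasibility alarm of $R$.** Here $\sum_{i\in R}z_ia_i+a_j=0$ has a unique solution $z$. The optimality alarms are the indices with $z_i<0$, and there are no feasibility alarms.

One *heeds* a feasibility alarm by adding its index to $S$, and an optimality alarm by deleting its index. A *path* is a sequence of such steps. A trial set without alarms is *terminal*. In particular, an independent set is terminal exactly when it is valid.

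### 2.2 The Order of Trials

Generation 0 is an arbitrary independent set $S^0$. Generation $k+1$ consists of all sets obtained by heeding one alarm of a set in generation $k$. Repeated sets may be discarded. The procedure stops at the first terminal set it meets.

When (P) is feasible, let $x^*$ be its optimal solution and put $B=\{i:g_i(x^*)=0\}$.

**Theorem.** *Let $f$ be differentiable and strictly concave on $\mathbb R^n$ and attain its maximum, and let $S^0$ be independent.*

*(a) The procedure is well defined and stops no later than generation $m$. If (P) is feasible, it stops at an independent valid set $T$, and $x^T=x^*$. Otherwise it stops at the first infeasible trial set it meets.*

*(b) If (P) is infeasible, the number of the last generation is at most the greatest distance from $S^0$ to a minimal infeasible set.*

*(c) If (P) is feasible and $B$ is independent, there is a unique valid set $V$ nearest to $S^0$. The procedure stops at $V$, in generation $|S^0\,\Delta\,V|$.*

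Apart from the bound $m$, these are the convergence assertions of Sections 2.2, 3.1 and 3.2 of [6].

## 3. ONE ARGUMENT FOR ALL CASES

### 3.1 Sufficient Sets

Let $v$ be the optimal value of (P), with $v=-\infty$ if (P) is infeasible. Call $U\subseteq M$ *sufficient* if no point satisfying $U$ has $f(x)>v$. The set $M$ is sufficient, and so is every superset of a sufficient set. When (P) is infeasible, the sufficient sets are just the infeasible ones.

In [6], progress is measured by distance to a minimal valid or minimal infeasible set. The difficulty is that there may be many such targets, and the one being approached may change from step to step.

We instead enclose the trial set $S$ in a sufficient set $U$. Proposition 2 shows that, unless $S$ is terminal, some alarm either enlarges $S$ within $U$, or deletes an index which $U$ can also spare. A deleted index therefore never returns. If $U$ is chosen minimal at the outset, an added index never leaves. So each index moves at most once (Proposition 3).

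The procedure need not know $U$. Since it heeds every alarm, the existence of one short path is enough.

### 3.2 An Example

Let $f(x)=-\tfrac12\bigl(x_1^2+(x_2+1)^2\bigr)$, with $g_1=x_2-x_1$, $g_2=x_1+x_2$ and $g_3=x_1$. This realizes the degenerate situation of [6, Figure A-1], with $x^*=0$ and $B=\{1,2,3\}$. Starting from $S^0=\{2,3\}$, the path is as follows.

| $S$ | $U$ | $x^S$ | $u^S$ | Step |
|---|---|---|---|---|
| $\{2,3\}$ | $\{1,2,3\}$ | $(0,0)$ | $(0,1,-1)$ | delete 3 |
| $\{2\}$ | $\{1,2\}$ | $(\tfrac12,-\tfrac12)$ | $(0,\tfrac12,0)$ | add 1 |
| $\{1,2\}$ | $\{1,2\}$ | $(0,0)$ | $(\tfrac12,\tfrac12,0)$ | stop |

The first step is forced. It leaves the distance to the nearest valid set equal to 1, but it does shrink $U$. The example also shows that the count in (c) can fail when $B$ is dependent.

## 4. RELATION TO EARLIER WORK

The procedure and the terminology of alarms are Geoffrion's, extending the quadratic programming method of Theil and van de Panne [13]. A random version is studied further in [7]. Our Propositions 1 and 4 reprove facts from [6], and Proposition 4 follows the outline of Geoffrion's Proposition 3. The main simplification lies in our Propositions 2 and 3, which replace his treatment of degeneracy and infeasibility.

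The closest later results known to us concern short pivot sequences. Fukuda, Lüthi and Namiki [4] obtain short sequences of admissible pivots for fully nondegenerate linear programs, with an extension to linear complementarity problems. Fukuda and Terlaky [5] remove nondegeneracy for linear feasibility and optimization problems, using basis identification techniques; see also Forsgren and Wang [3]. Paths which change each index at most once are also familiar from unique sink orientations of cubes [12], where every subset of indices is an allowed state. These results do not cover the trial sets of (P) as they stand. Murty's least-index rule has a short finiteness proof for complementarity problems with a P-matrix, but can take exponentially many steps [10], so following it would not give the bounds above. We know of no later proof of Geoffrion's full statement.

Two ideas are borrowed. Lemma 1 is a variant, for half-spaces, of the intersection theorem of Klee [8] and Berge [1], and it is proved by the slicing induction usual for that theorem. A closely related fact about minimal infeasible systems underlies the proof of Farkas' lemma by Conforti, Di Summa and Zambelli [2]; see also [9]. Minimal sufficient sets are akin to the bases of Sharir and Welzl [11]. No result of these works is assumed below.

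## 5. DISCUSSION

The variants proposed in [6] follow from the same propositions.

*Ignoring alarms.* If $S^0=\emptyset$, the path of Proposition 3 consists of additions only. When (P) is feasible, all its sets are independent, being subsets of the last one. One may therefore ignore all optimality alarms and all additions which produce a dependent set. This restricted search finds a valid set if (P) is feasible, and runs out of sets otherwise. For quadratic $f$, this justifies the method of [13] without feasibility or nondegeneracy assumptions. Likewise, under the hypotheses of (c), the path constructed in the proof of (c) uses only additions if $S^0\subseteq B$. It uses only deletions if $S^0$ contains every index with a positive optimal multiplier.

*Heeding a random alarm.* Suppose that one alarm is chosen uniformly at each step. Proposition 3 applies to every trial set, so the probability of stopping within the next $m$ steps is always at least $m^{-m}$. The process thus stops with probability one, and in finite expected time.

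*Equality constraints.* Suppose that independent linear equations are adjoined to (P) and kept in every trial set, their alarms being ignored. Write their solutions as $x=\bar x+Zy$, where the columns of $Z$ are a basis of their null space. A row vector $a$ is a combination of their gradients exactly when $aZ=0$. Hence the trial sets and alarms are those of the ordinary procedure in the variable $y$. The Theorem applies, and $f$ need only attain its maximum on the manifold defined by the equations.

## APPENDIX

The hypotheses of the Theorem on $f$ are in force throughout. The first proposition collects the routine facts.

**Proposition 1.**

*(i) $f$ attains its maximum on every nonempty closed set.*

*(ii) For any $S\subseteq M$, any solution $(x^S,u^S)$ of $(=S)$ obeys*

$$
f(x)+u^S\cdot g(x)<f(x^S)\qquad\text{for all }x\ne x^S. \tag{1}
$$

*In particular, if $g(x^S)\ge0$ and $u^S\ge0$, then $x^S$ is the unique optimal solution of (P). If $S$ is independent, $(=S)$ has exactly one solution.*

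*(iii) For a dependent trial set $S$, there is exactly one vector $u^S$, zero outside $S$, such that*

$$
u^S\cdot g(x)=-1\qquad\text{for all }x. \tag{2}
$$

*The alarms of $S$ are the indices with $u^S_i<0$, and heeding any of them gives an independent set. The set $S$ is terminal if and only if it is infeasible.*

*Proof.* (i) Let $\hat x$ be the unconstrained maximizer, which is unique. On the unit sphere about $\hat x$ we have $f\le f(\hat x)-\delta$ for some $\delta>0$. Concavity gives $f(x)\le f(\hat x)-\delta\|x-\hat x\|$ outside the sphere. So the sets $\{x:f(x)\ge c\}$ are compact.

(ii) The function $f+u^S\cdot g$ is strictly concave. At $x^S$ its gradient is zero and its value is $f(x^S)$. This gives (1).

If $S$ is independent, then by (i) $f$ has a maximizer on the manifold $\{x:g_i(x)=0,\ i\in S\}$. The gradient there is orthogonal to the manifold, so it is a unique combination of the $a_i$, $i\in S$. This solves $(=S)$. By (1), the point $x^S$ of any solution is this maximizer.

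(iii) Write $S=R\cup j$ as in Section 2.1, and extend $z$ by $z_j=1$ and by zero outside $S$. The affine function $z\cdot g$ has zero gradient, so it is constantly equal to $z\cdot g(x^R)=g_j(x^R)<0$. Thus a positive multiple of $z$ obeys (2). Since $R$ is independent, every linear relation among the $a_i$, $i\in S$, is a multiple of $z$. Hence $u^S$ is unique, and $S-i$ is independent whenever $z_i\neq0$.

If $S$ has no alarm, (2) shows that it is infeasible. If it has an alarm $i$, then (2) gives $g_i(x^{S-i})=-1/u_i^S>0$, so $x^{S-i}$ satisfies $S$. ∎

**Lemma 1.** *Let $C\subseteq\mathbb R^n$ be convex and let $N\subseteq M$ be nonempty. Suppose that no point of $C$ satisfies $N$, but that for each $i\in N$ some point $p_i\in C$ satisfies $N-i$. Then some $x\in C$ has $g_i(x)\le0$ for all $i\in N$.*

*Proof.* We use induction on $|N|$. Fix $k\in N$; necessarily $g_k(p_k)<0$. If $N=\{k\}$, take $x=p_k$.

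Otherwise put $C'=\{x\in C:g_k(x)=0\}$. No point of $C'$ satisfies $N-k$. For each $i\in N-k$ we have $g_k(p_i)\ge0>g_k(p_k)$, so the segment from $p_i$ to $p_k$ meets $C'$. The point of intersection satisfies $N-k-i$, because both endpoints do. Apply the induction hypothesis to $C'$ and $N-k$. ∎

**Proposition 2.** *Let $S$ be a nonterminal trial set contained in a sufficient set $U$. Then $S$ has a feasibility alarm in $U$, or an optimality alarm $i$ such that $U-i$ is sufficient.*

*Proof.* Suppose that it has neither. Then

$$
f(x^S)\le v\qquad\text{if }S\text{ is independent}, \tag{3}
$$

because $x^S$ satisfies $U$. Let $N=\{i:u_i^S<0\}$ be the set of optimality alarms.

If $N$ is empty, $S$ must have a feasibility alarm. So $S$ is independent and $x^S$ is not feasible for (P). By (3), $v$ is finite, and (P) has an optimal solution $x^*\ne x^S$. As $u^S\ge0$, inequality (1) gives $v=f(x^*)<f(x^S)$, contrary to (3).

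If $N$ is not empty, consider the convex set

$$
C=\{x:\ f(x)>v\ \text{ and }\ x\text{ satisfies }U-N\}.
$$

Lemma 1 applies, because $U$ is sufficient while $U-i$ is not for any $i\in N$. It gives a point $x\in C$ with $g_i(x)\le0$ for all $i\in N$. Every term of $u^S\cdot g(x)$ is then nonnegative. If $S$ is dependent, this contradicts (2). If $S$ is independent, it contradicts (1), since $f(x)>v\ge f(x^S)$. ∎

**Proposition 3.** *From any trial set $S^0$ there is a path to a terminal set $T$ which adds or deletes each index at most once. Its length is therefore $|S^0\,\Delta\,T|\le m$. Moreover, $|S^0\,\Delta\,T|\le|S^0\,\Delta\,D|$ for every sufficient set $D\subseteq T$.*

*Proof.* Choose $U^0$ minimal among the sufficient sets containing $S^0$. Then

$$
\text{every sufficient subset of }U^0\text{ contains }U^0-S^0, \tag{4}
$$

since its union with $S^0$ is sufficient and so equals $U^0$.

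Begin with $(S,U)=(S^0,U^0)$. As long as $S$ is not terminal, heed an alarm $i$ supplied by Proposition 2. For a feasibility alarm pass to $(S\cup i,\,U)$, and for an optimality alarm pass to $(S-i,\,U-i)$. At every stage $S$ is a trial set, $S\subseteq U\subseteq U^0$, and $U$ is sufficient.

A deleted index leaves $U$, and so is never added afterwards. By (4), no index outside $S^0$ is ever deleted. Hence each index moves at most once, and the path reaches a terminal set $T$.

Finally, let $D\subseteq T$ be sufficient. Then $S^0-T\subseteq S^0-D$, and (4) gives $T-S^0\subseteq D-S^0$. ∎

**Proof of the Theorem, parts (a) and (b).** By Proposition 1, heeding an alarm always gives a trial set, and the alarms of a trial set do not depend on how it was reached. The procedure is thus a breadth-first search in a fixed directed graph. Whether or not repetitions are discarded, the number of its last generation is the length of a shortest path from $S^0$ to a terminal set. By Proposition 3 this is at most $m$.

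By Proposition 1, an independent terminal set yields $x^*$, and a dependent terminal set is infeasible. Conversely, an infeasible trial set is dependent and therefore terminal. This proves (a).

If (P) is infeasible, so is the terminal set $T$ of Proposition 3. Taking for $D$ a minimal infeasible subset of $T$ proves (b). ∎

The remaining proposition is needed only for the exact count in (c).

**Proposition 4.** *Let (P) be feasible and $B$ independent, and let $V$ be valid. A trial set $S$ with no alarm in $S\,\Delta\,V$ is valid.*

*Proof.* By Proposition 1(ii), $V\subseteq B$, $x^V=x^*$ and $u^V\ge0$. The only terms of $u^S\cdot g(x^*)$ which can be nonzero have $i\in S-V$, and for these both factors are nonnegative. So $u^S\cdot g(x^*)\ge0$, and $S$ is independent by (2). In the same way $u^V\cdot g(x^S)\ge0$, the relevant terms having $i\in V-S$.

If $x^S\ne x^*$, then (1), applied to $S$ and to $V$, gives both $f(x^*)<f(x^S)$ and $f(x^S)<f(x^*)$. Therefore $x^S=x^*$ and $S\subseteq B$. The independence of $B$ now gives $u^S=u^V\ge0$. ∎

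**Proof of the Theorem, part (c).** Every valid set lies in $B$ by Proposition 1(ii). As $B$ is independent, the valid sets are exactly the terminal sets, and they all have the same multiplier vector $u^*$. There is at least one, by (a). With $A=\{i:u_i^*>0\}$, they are precisely the sets between $A$ and $B$. The unique one nearest to $S^0$ is $V=A\cup(S^0\cap B)$.

No path of length less than $|S^0\,\Delta\,V|$ leads from $S^0$ to a valid set. On the other hand, until a valid set is reached, Proposition 4 supplies an alarm which reduces the distance to $V$ by one. So some path reaches $V$ in exactly $|S^0\,\Delta\,V|$ steps. The procedure stops in that generation, and $V$ is the only valid set near enough to occur in it. ∎
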